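\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}

\newcommand{\E}{{\rm E}}
\newcommand{\isr}{\mathtt{ISR}}
\newcommand{\tr}{\mathtt{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\C}{{\bf C}}
\newcommand{\D}{{\bf D}}
\newcommand{\F}{{\bf F}}
\newcommand{\G}{{\bf G}}
\newcommand{\I}{{\bf I}}
\newcommand{\K}{{\bf K}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\W}{{\bf W}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\ba}{{\bf a}}
\newcommand{\e}{{\bf e}}
\newcommand{\f}{{\bf f}}
\newcommand{\g}{{\bf g}}
\newcommand{\h}{{\bf h}}
\newcommand{\q}{{\bf q}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\okappa}{\overline{\kappa}}

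\title{A Short Proof of the Cram\'er-Rao Bounds for Independent Component Extraction from Determined and Piecewise Determined Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kautsk\'y, Koldovsk\'y, Tichavsk\'y and Zarzoso found the Cram\'er-Rao-induced bounds on the Interference-to-Signal Ratio for the blind extraction of one complex-valued source from determined and piecewise determined mixtures. We derive all of these bounds from one covariance inequality and one substitution. The inequality settles the determined model, the block-wise model, and the model with a constant separating vector. The substitution reduces the model with a constant mixing vector to the last of these. No Fisher information matrix is assembled or inverted, and no equivariance argument is needed. The inequalities hold for non-Gaussian and non-circular backgrounds as well. Circularity serves only to show that they are the exact Cram\'er-Rao bounds.
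\end{abstract}

\section{Introduction}
\subsection{Problem Statement}
In Independent Component Extraction (ICE), $d\ge2$ complex-valued sensor signals follow the model
\begin{equation}\label{model}
\x=\A\begin{pmatrix}s\\ \z\end{pmatrix},\qquad
\A=\begin{pmatrix}\ba&\Q\end{pmatrix},\qquad
\W=\A^{-1}=\begin{pmatrix}\w^H\\ \B\end{pmatrix},
\end{equation}
where the scalar source of interest (SOI) $s$ is independent of the background $\z\in\mathbb{C}^{d-1}$. We call $\ba$ the mixing vector and $\w$ the separating vector. An estimate of $\w$ is judged by the Interference-to-Signal Ratio (ISR) at its output.

A piecewise determined mixture consists of $M$ blocks of samples, each obeying \eqref{model} with its own matrix and source distributions. The blocks may be unrelated (block-wise ICE, BICE), or they may share the separating vector (Constant Separating Vector, CSV) or the mixing vector (Constant Mixing Vector, CMV).

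The main result of Kautsk\'y et al.\ \cite{source} is the Cram\'er-Rao Lower Bound (CRLB) for these models, together with the induced bound on the mean ISR. It comprises five cases: the determined model with circular sources, and the determined, BICE, CSV and CMV models with an arbitrary SOI and a circular Gaussian background. The five bounds appear below as \eqref{det}, \eqref{gauss}, \eqref{bice}, \eqref{csv} and \eqref{cmv}.

Our proof rests on a symmetry. Each block has one score vector for the direction of $\w$ and one for the direction of $\ba$, and their cross-covariance is the identity matrix. Any argument that uses only this fact stays valid when the two scores are exchanged. In this way the CMV bound, which has the most complicated form, follows from the CSV bound.

\subsection{State-of-the-Art}
\subsubsection{Performance bounds}
For Independent Component Analysis (ICA), the CRLB was obtained in \cite{tichavsky,ollila} for real signals and in \cite{loesch} for complex ones. The ICE parameterization is described in \cite{ice}, and the CSV and CMV models come from \cite{block}.

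The derivation in \cite{source} first moves the problem to a reference mixing matrix by equivariance. It then computes the augmented Fisher Information Matrix (FIM) of each model, selects distributions for which its pseudo-covariance part vanishes, and inverts the rest. For CSV and for CMV, this means two separate inversions of matrices with $(M+1)\times(M+1)$ blocks. The later analysis of a reduced CSV model in \cite{cmejla} takes the same route.

\subsubsection{Relative coordinates and efficient scores}
Two of our tools are well known. Multiplicative coordinates around the true de-mixing matrix are those behind the relative gradient of Cardoso and Laheld \cite{laheld}. Subtracting from a score its regression on the nuisance scores gives the efficient score; see \cite{bkrw} or the exposition in \cite{fortunati}. Efficient scores were applied to ICA by Amari and Cardoso \cite{amari} and by Chen and Bickel \cite{chen}. Our contribution is a common treatment of all the models of \cite{source} with these tools and, in particular, the reduction of CMV to CSV. No result of \cite{source} is used in the proof.

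Section~\ref{sec:det} treats one block and Section~\ref{sec:piece} treats several; it ends with a theorem that collects the results. Section~\ref{sec:disc} compares the two derivations and gives the exact bound for non-circular signals. Section~\ref{sec:concl} concludes.

\subsection{Nomenclature}
Vectors and matrices are set in bold. The superscripts $*$, $T$ and $H$ mean conjugate, transpose and conjugate transpose, and $\succeq$ is the positive semi-definite order. For square-integrable random vectors we write
\[
\ip{\bu}{\bv}=\E[\bu\bv^H].
\]
As in \cite{source}, a zero-mean vector $\z$ is circular if $\E[\z\z^T]=\zero$.

\section{Determined Mixing}\label{sec:det}
\subsection{Algebraic Model}
Let $\A$ and $\W$ be the true matrices. Every $\W'$ close to $\W$ has a unique representation
\begin{equation}\label{chart}
\W'=\Lam\begin{pmatrix}1&\h^H\\ \g&\I\end{pmatrix}\W,
\end{equation}
where $\Lam$ is block-diagonal with blocks of sizes $1$ and $d-1$; it is the block-diagonal part of $\W'\A$. The true point is $\h=\g=\zero$, $\Lam=\I$. The separating and mixing vectors belonging to $\W'$ satisfy $\w'\propto\w+\B^H\h$ and $\ba'\propto\ba-\Q\g$, so
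\begin{equation}\label{hg}
\h=\frac{\Q^H\w'}{\ba^H\w'},\qquad \g=-\frac{\B\ba'}{\w^H\ba'}.
\end{equation}
Thus $\h$ describes the direction of $\w'$, and $\g$ that of $\ba'$.

\subsection{Indeterminacies}\label{sec:indet}
The factor $\Lam$ changes the scale of the SOI and the basis of the background. These are the usual ambiguities of ICE, and we treat $\Lam$ as a nuisance parameter. All the proofs remain valid if $\Lam=\I$ is held fixed.

The latter case contains the quantities computed in \cite{source}. There, the CRLB is evaluated at $\W={\rm diag}(1,-\I)$ for the de-mixing matrices
\[
\begin{pmatrix}1-\h^H\g&\h^H\\ \g&-\I\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}1&\h^H\\ \g&-(1-\h^H\g)\I\end{pmatrix}.
\]
Up to the sign of $\h$, both agree to first order with \eqref{chart} for $\Lam=\I$.

\subsection{Statistical Model}
We observe $N$ independent samples of \eqref{model}. The signals $s$ and $\z$ have zero means and finite second moments. Their densities $p_s$ and $p_\z$ are weakly differentiable, with square-integrable score functions $\psi_s=-\partial\log p_s/\partial s^*$ and $\bpsi_\z=-\partial\log p_\z/\partial\z^*$ (Wirtinger derivatives). Put
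\[
\sigma^2=\E|s|^2,\quad \kappa=\E|\psi_s|^2,\quad \okappa=\kappa\sigma^2,\quad
\C=\ip{\z}{\z},\quad \K=\ip{\bpsi_\z}{\bpsi_\z}.
\]
By the Cauchy-Schwarz inequality, $(1+\|\z\|)\nabla p_\z$ is integrable. Integration by parts therefore gives
\begin{equation}\label{parts}
\E[\bpsi_\z]=\zero,\qquad \E[\bpsi_\z\z^H]=\I,\qquad \E[\bpsi_\z\z^T]=\zero,
\end{equation}
and likewise for $\psi_s$ and $s$.

If only $\h$ or only $\g$ is varied in \eqref{chart}, the determinant does not change. Up to a constant factor, the density of one sample is then, respectively,
\[
p_s(s+\h^H\z)\,p_\z(\z)\qquad\text{or}\qquad p_s(s)\,p_\z(\z+\g s),
\]
where $s=\w^H\x$ and $\z=\B\x$. At the true point, the derivatives of the log-likelihood $\mathcal L$ with respect to $\h^*$ and $\g^*$ are thus $\sqrt N\bu$ and $\sqrt N\bv$, where
\begin{equation}\label{scores}
\bu=-\frac1{\sqrt N}\sum_{n=1}^N\psi_s(s_n)^*\,\z_n,\qquad
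\bv=-\frac1{\sqrt N}\sum_{n=1}^N s_n^*\,\bpsi_\z(\z_n).
\end{equation}
By independence and \eqref{parts}, these vectors have zero means, and
\begin{equation}\label{gram}
\F:=\ip{\bu}{\bu}=\kappa\C,\qquad
\G:=\ip{\bv}{\bv}=\sigma^2\K,\qquad
\ip{\bu}{\bv}=\I.
\end{equation}

\subsection{Interference-to-Signal Ratio}
An estimate $\widehat\w$ produces the output $\widehat\w^H\x\propto s+\q^H\z$, where $\q=\Q^H\widehat\w/(\ba^H\widehat\w)$. By \eqref{hg}, $\q$ is the corresponding estimate of $\h$. With $\e=\sqrt N\q$,
\begin{equation}\label{isr}
\E[\isr]=\frac{\E[\q^H\C\q]}{\sigma^2}=\frac{\tr(\C\ip{\e}{\e})}{N\sigma^2}.
\end{equation}
The small-error ISR used in \cite{source} is the same expression with $\q=\Q^H\widehat\w$. Our bounds apply to either choice, since they assume only that $\q$ is locally unbiased for $\h$.

This has its standard meaning. The statistic $\q$ is square-integrable, $\E[\q]=\zero$, and $\E[\q\dot{\mathcal L}]=\dot\h$ along every smooth curve of the model through the true point with a square-integrable score $\dot{\mathcal L}$. (The dot is the derivative at that point.) This identity is the derivative of $\E[\q]=\h$, taken under the integral sign. The CRLB is the least value of $\ip{\q}{\q}$ among such statistics. When the FIM is non-singular, it is the block of the inverse FIM that belongs to $\h$.

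Along a curve,
\[
\dot{\mathcal L}=2\sqrt N\,{\rm Re}\,(\bu^H\dot\h+\bv^H\dot\g)+\ell,
\]
where $\ell$ is the contribution of $\dot\Lam$. Comparing coefficients, we see that a zero-mean $\q$ is locally unbiased if and only if
\begin{equation}\label{unb}
\ip{\e}{\bu}=\I,\qquad \ip{\e}{\bv}=\zero,
\end{equation}
and $\e$ is orthogonal to $\bu^*$, $\bv^*$ and all the scores $\ell$. We call these last orthogonality relations the \emph{side conditions}. They play no part in the inequalities.

\subsection{Cram\'er-Rao-induced Bound}
We use the classical covariance inequality in the following form:
\begin{equation}\label{cs}
\ip{\e}{\br}=\I\quad\Longrightarrow\quad
\ip{\br}{\br}\text{ is non-singular and }\ip{\e}{\e}\succeq\ip{\br}{\br}^{-1}.
\end{equation}
Indeed, if $\ip{\br}{\br}{\bf c}=\zero$, then $\br^H{\bf c}=0$ almost surely, so ${\bf c}=\ip{\e}{\br}{\bf c}=\zero$. The difference $\ip{\e}{\e}-\ip{\br}{\br}^{-1}$ is the second-moment matrix of $\e-\ip{\br}{\br}^{-1}\br$, which proves \eqref{cs}. In particular, $\F$ and $\G$ are non-singular by \eqref{gram}.

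Now take $\br=\bu-\G^{-1}\bv$. By \eqref{gram},
\begin{equation}\label{r}
\ip{\br}{\bv}=\zero,\qquad \ip{\br}{\bu}=\ip{\br}{\br}=\D:=\F-\G^{-1}.
\end{equation}
Conditions \eqref{unb} give $\ip{\e}{\br}=\I$, and hence
\begin{equation}\label{detmat}
\ip{\e}{\e}\succeq(\F-\G^{-1})^{-1}.
\end{equation}
Equality holds for $\e=\D^{-1}\br$, which satisfies \eqref{unb} by \eqref{r}. If $\D$ is singular, \eqref{cs} shows that no locally unbiased statistic exists. Here and below, the bound is then read as infinite.

Let $\omega_2,\dots,\omega_d$ be the eigenvalues of $\C\K$. Substituting \eqref{detmat} into \eqref{isr} yields
\begin{equation}\label{det}
\E[\isr]\ge\frac1N\tr\Bigl[\bigl(\okappa\I-(\C\K)^{-1}\bigr)^{-1}\Bigr]
=\frac1N\sum_{j=2}^d\frac{\omega_j}{\okappa\,\omega_j-1}.
\end{equation}
A change of basis $\z\mapsto{\bf T}\z$ replaces $\bpsi_\z$ by ${\bf T}^{-H}\bpsi_\z$ and $\C\K$ by ${\bf T}\C\K{\bf T}^{-1}$. The $\omega_j$ are therefore the eigenvalues of the score covariance of the whitened background, which is their definition in \cite{source}. If the background has independent components in some basis, then $\C$ and $\K$ are diagonal in that basis. In that case $\omega_j$ is the value $\okappa_j$ of the $j$th component, and \eqref{det} is the ICA bound.

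A circular Gaussian background has $\bpsi_\z=\C^{-1}\z$ and $\K=\C^{-1}$. All $\omega_j$ equal one, and
\begin{equation}\label{gauss}
\E[\isr]\ge\frac1N\,\frac{d-1}{\okappa-1}.
\end{equation}

\subsection{Circular Sources and Circular Gaussian Background}\label{sec:exact}
Suppose that $s$ and $\z$ are both circular, or that $\z$ is circular Gaussian. We show that $\bu$ and $\bv$ then satisfy the side conditions themselves. By \eqref{parts} and \eqref{scores},
\begin{equation}\label{pseudo}
\E[\bu\bv^T]=\zero,\qquad
\E[\bu\bu^T]=\E[\psi_s^2]^*\,\E[\z\z^T],\qquad
\E[\bv\bv^T]=\E[s^2]^*\,\E[\bpsi_\z\bpsi_\z^T],
\end{equation}
and the last two matrices vanish under either assumption.

Next, varying $\Lam$ alone leaves the density a product of a function of $s$ and a function of $\z$. So $\ell$ is a function of the SOI samples plus a function of the background samples. Given either of these two sets of samples, $\bu$ and $\bv$ have zero conditional mean. They are therefore orthogonal to $\ell$, whether or not the signals are circular.

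It follows that the minimizer $\e=\D^{-1}\br$ satisfies the side conditions as well as \eqref{unb}. Hence the right-hand side of \eqref{detmat}, divided by $N$, is exactly the CRLB.

\section{Piecewise Determined Mixing}\label{sec:piece}
Consider $M$ independent blocks of $N_b$ samples each. Every block has the quantities of Section~\ref{sec:det}, with $N_b$ in place of $N$, and we mark them with the index $m$. The scores $\bu^m,\bv^m$ satisfy \eqref{gram} within each block, and scores of different blocks are orthogonal. The estimates $\q^m=\e^m/\sqrt{N_b}$ may depend on the data of all blocks. The criterion is
\begin{equation}\label{isrM}
\E[\isr]=\frac1{N_bS}\sum_{m=1}^M\tr\bigl(\C_m\ip{\e^m}{\e^m}\bigr),\qquad S=\sum_{m=1}^M\sigma_m^2.
\end{equation}
This is the small-error ISR of \cite{source}; it is exact when the output gains $(\widehat\w^m)^H\ba^m$ are equal.

The matrix inequalities below hold for arbitrary backgrounds. The ISR bounds \eqref{bice}, \eqref{csv} and \eqref{cmv} are written for circular Gaussian backgrounds, where $\K_m=\C_m^{-1}$ and so
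\begin{equation}\label{subst}
\F_m-\G_m^{-1}=\frac{\okappa_m-1}{\sigma_m^2}\,\C_m,\qquad
\G_m-\F_m^{-1}=\frac{\okappa_m-1}{\kappa_m}\,\C_m^{-1}.
\end{equation}

\subsection{Block-wise ICE}
All $\h^i$ and $\g^i$ are free. Apart from the side conditions, unbiasedness means that $\e^m$ satisfies \eqref{unb} in block $m$ and is orthogonal to the scores of the other blocks. So \eqref{detmat} gives
\begin{equation}\label{bicemat}
\ip{\e^m}{\e^m}\succeq(\F_m-\G_m^{-1})^{-1},
\end{equation}
and $\D_m^{-1}\br^m$ satisfies these conditions and attains equality. By \eqref{isrM} and \eqref{subst},
\begin{equation}\label{bice}
\E[\isr]\ge\frac{d-1}{N_bS}\sum_{m=1}^M\frac{\sigma_m^2}{\okappa_m-1}.
\end{equation}

\subsection{Constant Separating Vector}
Here the separating vectors agree, up to the scaling ambiguity of each block, and at the true point $\w^m=\w$. The columns of every $\Q^m$ span the orthogonal complement of $\w$. We express the backgrounds in a common basis, $\Q^m=\Q$, as is the case at the reference point of \cite{source}.

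Let the common vector $\w'$ move. Since $\Q^H\w=\zero$ and $(\ba^m)^H\w=1$, \eqref{hg} gives $\dot\h^m=\Q^H\dot\w'$. This velocity is arbitrary but the same in all blocks, while the $\dot\g^m$ are free. Conditions \eqref{unb} for $\e=\e^m$ thus become
\begin{equation}\label{unbcsv}
\sum_{i=1}^M\ip{\e}{\bu^i}=\I,\qquad \ip{\e}{\bv^i}=\zero\quad\text{for all }i.
\end{equation}
They imply $\ip{\e}{\br}=\I$ for $\br=\sum_i\br^i$, whose covariance is $\sum_i\D_i$. By \eqref{cs},
\begin{equation}\label{csvmat}
\ip{\e}{\e}\succeq\Bigl(\sum_{i=1}^M(\F_i-\G_i^{-1})\Bigr)^{-1}.
\end{equation}
Equality holds for $\e=(\sum_i\D_i)^{-1}\br$, which satisfies \eqref{unbcsv} by \eqref{r}. By \eqref{isrM} and \eqref{subst},
\begin{equation}\label{csv}
\E[\isr]\ge\frac1{N_bS}\,\tr\Biggl[\Bigl(\sum_{m=1}^M\frac{\okappa_m-1}{\sigma_m^2}\C_m\Bigr)^{-1}\sum_{m=1}^M\C_m\Biggr].
\end{equation}

\subsection{Constant Mixing Vector}
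Now the mixing vectors agree up to scale, and at the true point $\ba^m=\ba$. The rows of every $\B^m$ span the annihilator of $\ba$, so we take $\B^m=\B$, as in \cite{source}. By \eqref{hg}, the velocity $\dot\g^m=-\B\dot\ba'$ is common to all blocks, while the $\dot\h^m$ are free. Conditions \eqref{unb} become
\begin{equation}\label{unbcmv}
\sum_{i=1}^M\ip{\e^m}{\bv^i}=\zero,\qquad \ip{\e^m}{\bu^i}=\delta_{mi}\I\quad\text{for all }i,
\end{equation}
where $\delta_{mi}$ is the Kronecker delta. Fix $m$ and substitute
\begin{equation}\label{swap}
\f=\bu^m-\F_m\e^m.
\end{equation}
By \eqref{gram}, conditions \eqref{unbcmv} are equivalent to
\[
\sum_{i=1}^M\ip{\f}{\bv^i}=\I,\qquad \ip{\f}{\bu^i}=\zero\quad\text{for all }i.
\]
This is \eqref{unbcsv} with $\bu$ and $\bv$ exchanged. The proof of \eqref{csvmat} used only $\ip{\bu^i}{\bv^i}=\I$ and the orthogonality of different blocks, and both are symmetric in $\bu$ and $\bv$. The least value of $\ip{\f}{\f}$ is therefore the right-hand side of \eqref{csvmat} with $\F$ and $\G$ exchanged. Since $\e^m=\F_m^{-1}(\bu^m-\f)$ and $\f$ is orthogonal to $\bu^m$,
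\begin{equation}\label{cmvmat}
\ip{\e^m}{\e^m}\succeq\F_m^{-1}+\F_m^{-1}\Bigl(\sum_{i=1}^M(\G_i-\F_i^{-1})\Bigr)^{-1}\F_m^{-1},
\end{equation}
with equality for the minimizing $\f$. By \eqref{isrM} and \eqref{subst},
\begin{equation}\label{cmv}
\E[\isr]\ge\frac1{N_bS}\sum_{m=1}^M\frac1{\kappa_m}\,
\tr\Biggl[\I+\Bigl(\sum_{i=1}^M\frac{\okappa_i-1}{\kappa_i}\C_i^{-1}\Bigr)^{-1}\frac{\C_m^{-1}}{\kappa_m}\Biggr].
\end{equation}

\subsection{Exactness of the Bounds}
In all three models, the side conditions require orthogonality to the conjugate scores (summed over the blocks for a shared parameter) and to the scores of the $\Lam^i$. Each minimizer found above is a linear combination of the $\bu^i$ and $\bv^i$ with matrix coefficients. Under the assumptions of Section~\ref{sec:exact}, and because the blocks are independent, every such combination has zero mean and satisfies the side conditions. This completes the proof of the following statement.

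\begin{theorem}
Let the true mixing matrices be any non-singular matrices obeying the model, and let the estimates be locally unbiased.
\begin{enumerate}
\item Inequalities \eqref{detmat}, \eqref{bicemat}, \eqref{csvmat} and \eqref{cmvmat} hold in the determined, BICE, CSV and CMV models, respectively, with no assumption of circularity or Gaussianity.
\item In the determined model the mean ISR obeys \eqref{det}. For circular Gaussian backgrounds it obeys \eqref{gauss}, \eqref{bice}, \eqref{csv} and \eqref{cmv} in the respective models.
\item Suppose that in every block either $s$ and $\z$ are both circular or $\z$ is circular Gaussian. Then the matrix bounds, divided by the block length, are the CRLBs, and the ISR bounds are exactly those induced by them.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}
\subsection{Comparison with the Original Derivation}
The scores \eqref{scores} and their moments \eqref{gram} also appear in \cite{source}, and $\F-\G^{-1}$ is the Schur complement that arises there for one block. The following steps of that derivation are no longer needed.
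\begin{itemize}
\item The transformation of the FIM to a reference point disappears, because \eqref{chart} is centered at the true matrix.
\item The two scale normalizations, the determinant of the structured de-mixing matrix, and the separate likelihoods for CSV and CMV are replaced by the one pair of scores \eqref{scores}.
\item The inequalities require neither pseudo-covariances nor a case distinction between circular and Gaussian signals.
\item The two block inversions are replaced by the sum $\sum_i\br^i$ and the substitution \eqref{swap}.
\end{itemize}
The substitution also explains the two terms in \eqref{cmvmat}. The first, $\F_m^{-1}$, is what \eqref{cs} gives with $\br=\bu^m$, and it applies even when the mixing vector is known. The vector $\f/\sqrt{N_b}$ acts as an estimate of the common $\g$, so the second term is the cost of estimating the mixing vector from all blocks.

\subsection{Non-circular Signals}
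A non-circular background was left aside in \cite{source}. Our inequalities hold in that case too, but they need not equal the CRLB. The exact value follows from the same proof applied to the stacked vectors
\[
\underline\e=\begin{pmatrix}\e\\ \e^*\end{pmatrix},\qquad
\underline\bu=\begin{pmatrix}\bu\\ \bu^*\end{pmatrix},\qquad
\underline\bv=\begin{pmatrix}\bv\\ \bv^*\end{pmatrix}.
\]
The identities \eqref{pseudo} do not use circularity, so $\ip{\underline\bu}{\underline\bv}=\I$. Conditions \eqref{unb}, \eqref{unbcsv} and \eqref{unbcmv} for the stacked vectors include the orthogonality to the conjugate scores. The minimizers are still orthogonal to the scores $\ell$, by Section~\ref{sec:exact}. Hence, in each of the four models, the CRLB is obtained as follows. Replace $\F$ and $\G$ in the matrix bound by $\ip{\underline\bu}{\underline\bu}$ and $\ip{\underline\bv}{\underline\bv}$, whose blocks are given by \eqref{gram} and \eqref{pseudo}. Then take the upper left block of size $d-1$ and divide it by the block length.

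\section{Conclusions}\label{sec:concl}
The Cram\'er-Rao-induced bounds of \cite{source} follow from the identity $\ip{\bu}{\bv}=\I$ and the covariance inequality. The CSV and CMV bounds are the same minimization problem, with the scores of the separating and mixing vectors exchanged. The argument extends the piecewise determined bounds to non-Gaussian backgrounds and, after stacking conjugates, gives the exact bounds for non-circular ones.

\end{document}
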